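# A Short Proof of Confidence Interval Validity in Factorial Matched Observational Studies: One Projection, No Moment or Convergence Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu et al. (2025) proposed Neyman-type confidence intervals for main and interaction effects in factorial matched observational studies. Their main theorem states that these intervals are asymptotically valid under boundedness, moment, and convergence conditions. Existing analyses of this kind of interval either find the probability limit of the variance estimator or show that it concentrates around its expectation. We give a proof that needs neither step. Treating the unknown vector of set-level effects as one additional regressor bounds the variance estimator below by the squared length of a projection of the randomization noise. Two elementary moment bounds and the Lindeberg central limit theorem finish the argument. Suppose that doses are permuted uniformly and independently within matched sets and that the variance estimator is well defined. For a fixed number of regressors, the proof then uses only the original condition that no matched set is extreme. It also allows the number of regressors to grow, provided that its product with the largest set's share of the sum of squared ranges tends to zero.

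## 1 Introduction

### 1.1 Background

In a matched study, each matched set supplies one estimate of its own average effect. The variance of that estimate cannot in general be estimated within the set, so standard errors are formed by comparing different sets. Imai (2008) analyzed the sample variance of the set-level estimates in paired experiments. Fogarty (2018) introduced a leverage-corrected residual sum of squares that can also use covariates. Versions of Fogarty's estimator have since been used for inexact matching (Zhu et al., 2023), for treatment doses (Zhang and Heng, 2024), and for factorial treatments of general type (Zhu et al., 2025). The main result of the last paper, its Theorem 1, is that the resulting confidence intervals have at least their nominal coverage asymptotically.

#### 1.1.1 Motivating Example

Zhu et al. (2025) match U.S. counties into 774 sets of four to study how reductions in work and non-work trips affected COVID-19 case counts. Their 18 covariates include total population and population density. The stated regularity conditions ask the analyst to accept bounds on the covariates that enter the variance estimator, and convergence of several averages of unobserved effects. Our argument shows that these requirements play no role in coverage.

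### 1.2 Our Contributions

- **(A Simpler Proof)** We prove Theorem 1 of Zhu et al. (2025) in full, for all four estimands. The key step is a deterministic inequality that removes the effect heterogeneity and the leverage correction together. The only outside results used are the Lindeberg central limit theorem and Slutsky's lemma.

- **(Fewer Conditions)** Under the same randomization assumption, the proof applies to every prespecified design matrix for which the variance estimator is defined. If the number of columns is fixed, the only regularity condition needed is that no matched set is extreme.

- **(Growing Dimension)** The number of columns $L$ may grow if $L\rho\to0$, where $\rho$ is the largest set's share of the sum of squared ranges. An example shows that coverage can fail when $L\rho$ tends to an arbitrarily small positive constant.

## 2 A Brief Review of Existing Arguments and Their Limitations

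Asymptotic normality of the point estimator is routine, because it is an average of independent terms. The work lies in the variance estimator, which is a quadratic form in variables with unknown, unequal means. Its expansion contains a deterministic term in the means, a cross term between means and noise, and diagonal and off-diagonal terms in the noise. Two approaches have been used to handle it.

- **Approach 1 (Finding the Probability Limit):** Fogarty (2018, Theorem 2) shows that the rescaled estimator exceeds the true variance by a nonnegative limit. The argument assumes bounded fourth moments and convergence of averages of effects, covariates, and their products, and it relies on the leverages vanishing. The conditions of Zhu et al. (2025) are modeled on these. Their own proof is deferred to a supplement that we have not seen.

- **Approach 2 (Concentration Around the Expectation):** Bai et al. (2026, Theorem 3.1) show that an upward-biased variance estimator yields valid intervals once it is consistent for its expectation. Their Theorem 3.2 verifies this consistency for graph-Laplacian estimators under a fourth-moment condition. Their Appendix B treats Fogarty's estimator, with a step showing that the leverages vanish.

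Both approaches control the fluctuations of the entire quadratic form, although coverage requires only a lower bound. We obtain such a bound before taking any expectation, so the cross term and the off-diagonal terms never need to be estimated.

The tools are classical: Pythagoras' theorem and the trace formula that counts degrees of freedom in least squares. Chen et al. (2026, Proposition 2.1 and Lemma 2.2) also write a variance estimator as a sum of squares minus a negligible projected part, for completely randomized experiments with vanishing leverage. Chen and Feng (2026) obtain valid intervals without vanishing leverage for different, regression-adjusted estimators in paired experiments. The step we contribute is the choice of subspace in Proposition 2, which we have not found in earlier work on Fogarty's estimator.

## 3 The Study Design and Its Causal Estimands

We use the setting of Zhu et al. (2025). There are $I$ matched sets of four units. Set $i$ has four distinct dose vectors $(z_{i,1}(r,s),z_{i,2}(r,s))$, labeled by $(r,s)\in\{l,h\}^2$ according to whether each dose is low or high. Let $Y_{ij}(r,s)$ be the potential outcome of unit $j$ in set $i$ under the dose vector labeled $(r,s)$.

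All probabilities are conditional on the matched sets, their dose vectors, the covariates, and the potential outcomes. These quantities may change with $I$. Matching and ignorability enter through the following assumption, which is the assignment model of Zhu et al. (2025, Section 4.1).

**Randomization Assumption.** In each set, the 24 assignments of the four labels to the four units are equally likely. Assignments in different sets are independent.

Put $e(h)=1$ and $e(l)=-1$, and define the dose differences

$$
g_{i,1}(s)=z_{i,1}(h,s)-z_{i,1}(l,s),\qquad g_{i,2}(r)=z_{i,2}(r,h)-z_{i,2}(r,l),\qquad d_{i,k}=\frac{g_{i,k}(h)+g_{i,k}(l)}{2}.
$$

The two main effects and two interaction effects have coefficients

$$
c_i^{(1)}(r,s)=\frac{e(r)}{2d_{i,1}},\quad
c_i^{(2)}(r,s)=\frac{e(s)}{2d_{i,2}},\quad
c_i^{(3)}(r,s)=\frac{e(r)e(s)}{g_{i,1}(s)\,d_{i,2}},\quad
c_i^{(4)}(r,s)=\frac{e(r)e(s)}{g_{i,2}(r)\,d_{i,1}}.
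$$

The denominators are taken to be nonzero, as the definitions require. In this notation, the generalized factorial Neyman-type estimands are

$$
\tau_a=\frac1{4I}\sum_{i=1}^I\sum_{j=1}^4\sum_{r,s}c_i^{(a)}(r,s)\,Y_{ij}(r,s),\qquad a\in\{1,2,3,4\}.
$$

## 4 Randomization-Based Inference

### 4.1 The Estimators

Fix $a$, and suppress it in the set-level notation. Let $J_i(r,s)$ be the unit of set $i$ that receives label $(r,s)$. The point estimator is

$$
\widehat\tau_a=\frac1I\sum_{i=1}^IV_i,\qquad V_i=\sum_{r,s}c_i^{(a)}(r,s)\,Y_{i,J_i(r,s)}(r,s).
$$

Write $\mu_i=E(V_i)$, $\nu_i^2=\operatorname{Var}(V_i)$, and $\varepsilon_i=V_i-\mu_i$. Let $V$, $\mu$, and $\varepsilon$ be the corresponding column vectors. Unbiasedness is Proposition 1 of Zhu et al. (2025); we reprove it for completeness.

**Proposition 1.** *Under the Randomization Assumption, $\tau_a=I^{-1}\sum_i\mu_i$. Hence $I(\widehat\tau_a-\tau_a)=\sum_i\varepsilon_i$.*

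Let $Q$ be a prespecified (nonrandom) $I\times L$ matrix with $1\le L<I$. Let $H_Q=Q(Q^TQ)^{-1}Q^T$, with diagonal entries $h_{Qii}$, and let $\mathcal I$ be the identity matrix. The variance estimator is

$$
S^2(Q)_a=\frac1{I^2}\,y^T(\mathcal I-H_Q)\,y,\qquad y_i=\frac{V_i}{\sqrt{1-h_{Qii}}}.
$$

It is *well defined* when $Q$ has full column rank and every $h_{Qii}<1$.

**Proposition 2.** *Suppose that $S^2(Q)_a$ is well defined. There is a nonrandom orthogonal projection matrix $P$ of rank at most $L+1$ such that, for every assignment,*

$$
I^2S^2(Q)_a\ \ge\ \|\varepsilon\|^2-\|P\varepsilon\|^2. \tag{1}
$$

Proposition 2 says that regression on $Q$ and effect heterogeneity can together conceal at most $L+1$ fixed directions of the noise. The projection depends on the unknown $\mu$, but it appears only in the proof. All proofs are in the Appendix.

### 4.2 Validity of the Confidence Intervals

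Let $V_i^+$ and $V_i^-$ be the largest and smallest values of $V_i$ over the 24 assignments. Define

$$
M_i=V_i^+-V_i^-,\qquad \rho=\frac{\max_iM_i^2}{\sum_iM_i^2},
$$

where any assumption on $\rho$ presupposes a positive denominator. Zhu et al. (2025) impose three conditions.

**Condition 1.** The entries $q_{i\ell}$ of $Q$ are uniformly bounded.

**Condition 2.** The averages over $i$ of $M_i^4$, $q_{i\ell}^4$, $V_i^+$, and $V_i^-$ are bounded above by a constant. Moreover, no matched set is extreme: $\rho\to0$.

**Condition 3.** The averages over $i$ of $\mu_i$, $\mu_i^2$, and $\mu_iq_{i\ell}$ have finite limits, and that of $\nu_i^2$ has a finite positive limit. The matrix $I^{-1}Q^TQ$ converges to an invertible $L\times L$ matrix.

The following theorem needs only part of this list.

**Theorem 1.** *Fix $a\in\{1,2,3,4\}$ and $\alpha\in(0,1)$, and let $\kappa=\Phi^{-1}(1-\alpha/2)$, where $\Phi$ is the standard normal distribution function. Suppose that the Randomization Assumption holds, that $S^2(Q)_a$ is well defined for all large $I$, and that $L\rho\to0$. Then*

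$$
\liminf_{I\to\infty}\ \Pr\big\{|\widehat\tau_a-\tau_a|\le\kappa\,S(Q)_a\big\}\ \ge\ 1-\alpha. \tag{2}
$$

*In particular, (2) holds under the Randomization Assumption and Conditions 1–3.*

The last sentence is Theorem 1 of Zhu et al. (2025). Conditions 1 and 3 are used only to check that $L$ is fixed and that the estimator exists. The moment bounds in Condition 2 are not used at all.

**Remark 1.** After Proposition 1, the proof uses only that the $V_i$ are independent and that each is a function of a uniform choice among 24 assignments. If each set instead has at most $n$ equally likely assignments, with $n$ fixed, the constant 48 in the proof becomes $2n$. The same argument therefore gives valid intervals for $I^{-1}\sum_i\mu_i$ in any such design, including factorial designs with a fixed larger number of treatments.

The final result is not needed for Theorem 1. It shows that the requirement $L\rho\to0$ cannot be replaced by a small upper bound on $L\rho$.

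**Proposition 3.** *For every $b\in(0,1)$, there is a sequence of matched studies satisfying the Randomization Assumption, with $S^2(Q)_1$ well defined, $\rho\to0$, and $L\rho\to b$, for which the probability in (2) with $a=1$ converges to a limit strictly below $1-\alpha$.*

## 5 Discussion

For a fixed number of regressors, coverage depends on the absence of extreme matched sets. It does not depend on the size of the set-level effects or on how close the leverages are to one. This is because the lower bound (1) involves the effects and the leverages only through a subspace of dimension at most $L+1$. The bound says nothing about how wide the intervals are. Comparing the efficiency of different choices of $Q$ still calls for a limit calculation such as that of Fogarty (2018).

## Appendix: Proofs

### A.1 Proof of Proposition 1

Each $J_i(r,s)$ is uniform on $\{1,2,3,4\}$, so $\mu_i=\frac14\sum_j\sum_{r,s}c_i^{(a)}(r,s)Y_{ij}(r,s)$. Averaging over $i$ gives $\tau_a$. ∎

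### A.2 Proof of Proposition 2

Let $W=\operatorname{diag}(\sqrt{1-h_{Qii}})$. Then $Wy=V$, and $W$ does not increase Euclidean length. Let $P$ be the orthogonal projection onto the span $\mathcal U$ of $\mu$ and the $L$ columns of $WQ$. This subspace is nonrandom and has dimension at most $L+1$. Since $WH_Qy-\mu\in\mathcal U$,

$$
I\,S(Q)_a=\|y-H_Qy\|\ \ge\ \|W(y-H_Qy)\|=\|\varepsilon-(WH_Qy-\mu)\|\ \ge\ \|\varepsilon-P\varepsilon\|.
$$

Squaring and applying Pythagoras' theorem gives (1). ∎

### A.3 Proof of Theorem 1

Put $\sigma^2=\sum_i\nu_i^2$ and $m=\max_iM_i$, so that $|\varepsilon_i|\le m$. If $M_i>0$, the values $V_i^+$ and $V_i^-$ are distinct and each has probability at least $1/24$. Thus, for every $i$,

$$
\nu_i^2\ \ge\ \frac{(V_i^+-\mu_i)^2+(V_i^--\mu_i)^2}{24}\ \ge\ \frac{M_i^2}{48}.
$$

It follows that $(L+1)m^2/\sigma^2\le48(L+1)\rho\to0$.

**Step 1 (Standard error).** Let $R=\|\varepsilon\|^2-\|P\varepsilon\|^2$ be the right side of (1). The $\varepsilon_i$ are independent and centered, and $P$ is nonrandom. Hence $E\|\varepsilon\|^2=\sigma^2$,

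$$
\operatorname{Var}(\|\varepsilon\|^2)\le\sum_iE(\varepsilon_i^4)\le m^2\sigma^2,\qquad
E\|P\varepsilon\|^2=\sum_iP_{ii}\nu_i^2\le(L+1)m^2.
$$

Therefore $E|R/\sigma^2-1|\le m/\sigma+(L+1)m^2/\sigma^2\to0$, and $R/\sigma^2\to1$ in probability.

**Step 2 (Coverage).** Let $T=\sum_i\varepsilon_i/\sigma$. Its summands are independent and centered, have total variance one, and are bounded in absolute value by $m/\sigma\to0$. By the Lindeberg central limit theorem (Billingsley, 1995, Theorem 27.2), $T$ converges in distribution to $N(0,1)$. Propositions 1 and 2, Step 1, and Slutsky's lemma now give

$$
\Pr\{|\widehat\tau_a-\tau_a|\le\kappa S(Q)_a\}\ \ge\ \Pr\{T^2\le\kappa^2R/\sigma^2\}\ \longrightarrow\ \Pr(\chi_1^2\le\kappa^2)=1-\alpha.
$$

This proves (2).

Finally, suppose that Conditions 1–3 hold. Then $L$ is fixed and $\rho\to0$. Also, $Q^TQ$ is invertible for large $I$, with inverse of order $1/I$. The rows of $Q$ are bounded, so $\max_ih_{Qii}=O(1/I)$ and $S^2(Q)_a$ is well defined for large $I$. ∎

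### A.4 Proof of Proposition 3

Use binary doses. In each set, give one unit the outcome 2 under every dose vector and give the other units the outcome 0. For $a=1$, the $V_i$ are then independent fair signs, $\tau_1=0$, and $\rho=1/I$.

Choose even integers $k$ with $k/I\to b$. Let $u\in\mathbb R^I$ have entries $1,-1,\dots,1,-1$ in its first $k$ coordinates and zeros elsewhere. Let the columns of $Q$ form a basis of the vectors that are supported on those $k$ coordinates and orthogonal to $u$. Then $L=k-1$, so $L\rho\to b$. The leverages equal $1-1/k$ for $i\le k$ and zero otherwise, which gives

$$
I^2S^2(Q)_1=(u^TV)^2+I-k.
$$

The entries of $u$ sum to zero. By the Lindeberg theorem applied to linear combinations, $(I^{-1/2}\sum_iV_i,\ k^{-1/2}u^TV)$ converges in distribution to a pair $(G_1,G_2)$ of independent standard normal variables.

Let $F$ be the $\chi_1^2$ distribution function. It is strictly concave on $(0,\infty)$ because its density is strictly decreasing. By Jensen's inequality, the coverage converges to

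$$
E\,F\big(\kappa^2(1-b+bG_2^2)\big)\ <\ F(\kappa^2)=1-\alpha. \qquad ∎
$$
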